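\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand\p{\partial}
\newcommand\R{\mathbb{R}}
\renewcommand\d{\mathrm{d}}
\newcommand\cA{\mathcal{A}}
\newcommand\cM{\mathcal{M}}
\DeclareMathOperator{\divg}{div}

\title{Waves of infinite height from arbitrarily small controls, and small-data implosion, for the Shallow-Water and isentropic Euler equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of maximizing the height of a wave at a given point and time is considered for the inviscid shallow-water equations in dimension 2. The control region is assumed to surround the target, and the horizon to exceed the travel time of linear waves. We show that a smooth force, arbitrarily small in the uniform norm and vanishing near the target, drives the fluid from rest to infinite height. No shock forms, and the state is smooth except at that point and time. With a continuous force and a $C^1$ state, the Froude number can also be kept arbitrarily small. These results hold for the isentropic Euler equations in dimensions 2 and 3, for every $\gamma>1$. For the same equations without control, we construct radial, smooth, compactly supported perturbations of a constant state which tend to zero in every Sobolev space $H^k$, and whose first singularity is an implosion. The proof lets the similarity exponent drift slowly from the acoustic value to the critical one, and then prepares the wave as a thin converging shell.
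\end{abstract}

\noindent{\bf Keywords:} Shallow-water equations, Compressible Euler equations, Optimal control, Implosion, Small data, Self-similar solutions.\\
\noindent{\bf AMS subject classifications (2020):} 35Q31, 35B44, 35L65, 49J20, 93C20.

\tableofcontents

\section{Introduction}

We consider the controlled system of conservation laws
\begin{equation}\label{main}
\left\{\begin{array}{rl}
\p_tH+\divg(Hv)=0&\text{in }(0,T)\times\Omega,\\[2pt]
\p_t(Hv)+\divg(Hv\otimes v)+\nabla\big(\tfrac g\gamma H^\gamma\big)=\mathbf 1_\omega\xi&\text{in }(0,T)\times\Omega,\\[2pt]
v\cdot n=0&\text{on }(0,T)\times\p\Omega,\\[2pt]
(H,v)(0,\cdot)=(H_0,0)&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $\omega\subset\Omega\subset\R^d$ are open, $\gamma>1$, and $g,H_0>0$ are constants. These are the isentropic Euler equations. For $d=\gamma=2$ they are the Shallow-Water equations, and $H$ is the height of the water.

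Court, Kunisch and Pfeiffer~\cite{CKP} asked for the control that produces the highest wave at time $T$, at a point or along a curve located away from $\omega$. They derived optimality conditions for a parabolic regularization. Their computations are inviscid, and rely on the cost of the control to keep the flow subsonic and free of shocks. This leaves open whether a highest wave exists for the inviscid equations. For a point $x_0$ and $\beta,\varepsilon>0$, consider
\[
(\mathcal P)\qquad\left\{\begin{array}{l}
\displaystyle\sup_\xi\ H(T,x_0)-\frac\beta2\int_0^T\|\xi\|^2_{L^2(\omega)}\,\d t,\\[6pt]
\text{where $|\xi|\le\varepsilon$ and $(H,v)$ is a smooth solution of~\eqref{main} on $[0,T]$.}
\end{array}\right.
\]
In dimension 1 the Riemann invariants vary at the rate $\xi/H$ along characteristics, so that $H=H_0+O(\varepsilon)$ for small $\varepsilon$. We prove that in dimensions 2 and 3 the value of $(\mathcal P)$ is infinite for every $\varepsilon$, provided that $\omega$ surrounds $x_0$ and $T$ exceeds the travel time. In fact a single smooth control produces an infinite height (Theorem~\ref{th1}). For $C^1$ states, a bound on the Froude number does not prevent this (Theorem~\ref{th2}). The construction also answers a question about the uncontrolled equations: smooth data that are arbitrarily small in $H^k$, for any $k$, can implode (Theorem~\ref{th3}).

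\paragraph{Link with implosion.}
Self-similar implosions go back to Guderley~\cite{Gud}. Shock-free examples of limited regularity were studied by Jenssen and Tsikkou~\cite{JT}. Smooth ones were discovered by Merle, Rapha\"el, Rodnianski and Szeftel~\cite{MRRS1,MRRS2}, for a discrete set of similarity exponents. Later work covers all $\gamma$ in dimension 3~\cite{BCG}, non-radial perturbations~\cite{CGSS} and non-isentropic flows~\cite{ChSV}. In these results the solution is close to an imploding profile from the start. Cialdea, Shkoller and Vicol~\cite{CiSV} reach Guderley's solution from shock-free data, through a shock that runs into a gas at zero pressure. None of these constructions starts from a small perturbation of a given state of positive pressure.

\paragraph{Link with the theory of small data.}
Small smooth perturbations of a constant state can blow up~\cite{Sid}. In the classical descriptions of this blow-up the gradient becomes infinite while the solution itself stays small~\cite{Ali,CM}; see also~\cite{ASY}. Focusing is known to cause norm inflation at the endpoint regularity $H^2(\R^3)$~\cite{Foc}. Theorem~\ref{th3} shows that smallness in $H^k$, however large $k$ is, gives no bound on the density during the smooth evolution. This has no counterpart for the Navier--Stokes equations in $\R^3$ with fixed viscosity, where data that are small in $H^3$ give global solutions~\cite{MN}.

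\paragraph{Method.}
As in~\cite{CiSV}, we start from the singularity and go backward in time. There is a self-similar solution for each exponent $\alpha$ in an interval $(\alpha_*,1)$. Its regularity is finite, but tends to infinity as $\alpha\to\alpha_*$, as observed in~\cite{MRRS1}. As $\alpha\to1$ it becomes a weak acoustic wave. We let $\alpha$ drift slowly from $\alpha_*$ to a value near $1$. This connects a strong implosion to a weak wave, and it gives a $C^\infty$ solution without any tuning of the exponent. We then continue the weak wave as a thin shell which spreads by rarefaction. Nonlinear spreading is what makes all its derivatives small.

Two ideas come from control theory: quasi-static deformation~\cite{CT}, and the exchange of the roles of time and space~\cite{LR}. We also use Lax's device for decoupling the gradient equations~\cite{Lax}. Sign conditions on the gradient of radial flows, related to ours, appear in~\cite{CCW}.

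\paragraph{Plan.}
Section~\ref{s2} contains the statements and the basic tools. The self-similar solutions are described in section~\ref{s3}, and the exponent is made to drift in section~\ref{s4}. Section~\ref{s5} connects the result to the fluid at rest. The theorems are proved in section~\ref{s6}, and section~\ref{s7} discusses their limits. Two auxiliary results are proved in the Appendix.

\paragraph{Notation.}
Throughout, $d\in\{2,3\}$, $m=d-1$ and $\ell=2/(\gamma-1)$. The sound speed is $c=(gH^{\gamma-1})^{1/2}$, and $\bar c$ is its value for $H=H_0$. We define $\alpha_*$ by
\[
\frac1{\alpha_*}=1+\frac{mM_*}{(1+M_*)(\ell+M_*)},\qquad M_*=\min\big(\sqrt\ell,\ \ell/\sqrt d\big).
\]
The number $1/\alpha_*$ is the critical speed of~\cite{MRRS1}. Smooth means $C^\infty$.

\section{The control problem}\label{s2}

\subsection{Main statements}

We make the following geometric assumption.
\begin{itemize}
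\item[(G)] There is a bounded open set $O\ni x_0$ with $\overline O\subset\Omega$, $\p O\subset\omega$ and $\max_{x\in\overline O}|x-x_0|<\bar c\,T$.
\end{itemize}
For instance, $\omega$ can be an arbitrarily thin neighborhood of a circle or sphere centered at $x_0$. The condition on $T$ then says that a linear wave has time to travel from it to $x_0$.

\begin{theorem}\label{th1}
Assume (G) and let $\varepsilon>0$. There is a control $\xi\in C^\infty([0,T]\times\Omega)$ with $|\xi|\le\varepsilon$, vanishing near $t=0$ and outside a compact subset of $\omega\setminus\{x_0\}$, for which~\eqref{main} has a solution with the following properties. It is smooth on $([0,T]\times\Omega)\setminus\{(T,x_0)\}$, it is at rest outside $O$, and $\inf H>0$. Moreover $H(t,x)\to+\infty$ as $(t,x)\to(T,x_0)$, with
\begin{equation}\label{rate}
H(t,x_0)=(T-t)^{-\ell(1-\alpha_*)+o(1)},\qquad H(T,x)=|x-x_0|^{-\ell(1/\alpha_*-1)+o(1)}.
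\end{equation}
\end{theorem}

\begin{theorem}\label{th2}
Assume (G) and let $\varepsilon>0$. There is a continuous control with $|\xi|\le\varepsilon$, supported as in Theorem~\ref{th1}, for which~\eqref{main} has a solution of class $C^1$ on $([0,T]\times\Omega)\setminus\{(T,x_0)\}$ such that $|v|\le\varepsilon c$ everywhere and $H(t,x)\to+\infty$ as $(t,x)\to(T,x_0)$.
\end{theorem}

\begin{theorem}\label{th3}
Consider the equations in~\eqref{main} on $\R^d$, with $\xi=0$. There are radial initial data $(H_n,v_n)$ with $(H_n-H_0,v_n)\in C_c^\infty(\R^d)$ and
\[
\lim_{n\to\infty}\|(H_n-H_0,v_n)\|_{H^k(\R^d)}=0\qquad\text{for every }k\ge0,
\]
and times $T_n<\infty$, such that the corresponding solution is smooth on $([0,T_n]\times\R^d)\setminus\{(T_n,0)\}$, satisfies $\inf H>0$, and $H(t,x)\to+\infty$ as $(t,x)\to(T_n,0)$, with the rates~\eqref{rate}.
\end{theorem}

\subsection{Changes of variables}

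For a radial solution, $v=u\,x/r$ with $r=|x|$, the equations without control are
\begin{equation}\label{rad}
u_t+uu_r+\ell cc_r=0,\qquad\ell(c_t+uc_r)+c\,(u_r+mu/r)=0.
\end{equation}
They are invariant under $(t,u)\mapsto(-t,-u)$ and under the scalings $(u,c)\mapsto\frac{L_1}{L_2}(u,c)(L_1t,L_2r)$. Until section~\ref{s6} time is reversed, so that the singular point is $(0,0)$ and $t\ge0$. We use two diagonal forms of~\eqref{rad}.

\paragraph{Logarithmic variables.}
Let $s=\log t$, $z=\log r$, $(u,c)=\frac rt(V,S)$, $W=V+\ell S$ and $Z=V-\ell S$. Then
\begin{equation}\label{log}
\begin{gathered}
W_s+\mu_+W_z=G_+,\qquad Z_s+\mu_-Z_z=G_-,\\
\mu_\pm=V\pm S,\qquad G_\pm=V-V^2-\ell S^2\pm Sq(V),\qquad q(V)=\ell-(\ell+d)V.
\end{gathered}
\end{equation}
Here we set $U=(w,\zeta)=(W,Z)$, $D=\p_s+\mu_+\p_z$, $N=\p_s+\mu_-\p_z$ and $\varkappa_0=0$.

\paragraph{The radius as evolution variable.}
Let $|u|<c$, let $c_\infty>0$ be a constant, and put $w=u+\ell(c-c_\infty)$, $\zeta=-u+\ell(c-c_\infty)$. Then
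\begin{equation}\label{side}
w_r+\mu_+w_t=\frac{G_+}r,\quad\zeta_r+\mu_-\zeta_t=\frac{G_-}r,\qquad\mu_\pm=\frac1{u\pm c},\quad G_\pm=\mp mu+\frac{mu^2}{c\pm u}.
\end{equation}
Here we set $U=(w,\zeta)$, $D=r(\p_r+\mu_+\p_t)$, $N=r(\p_r+\mu_-\p_t)$ and $\varkappa_0=1$. The state at rest is $U=0$. The functions $A=-w_t$ and $B=-\zeta_t$ satisfy
\begin{equation}\label{AB}
\begin{aligned}
DA&=r(A\,\p_w\mu_++B\,\p_\zeta\mu_+)A+A\,\p_wG_++B\,\p_\zeta G_+,\\
NB&=r(A\,\p_w\mu_-+B\,\p_\zeta\mu_-)B+A\,\p_wG_-+B\,\p_\zeta G_-.
\end{aligned}
\end{equation}
The coefficients $\p_wG_+$ and $\p_\zeta G_-$ equal $-\frac m2+O(u)$, while $\p_\zeta G_+$ and $\p_wG_-$ equal $\frac m2+O(u)$. Near rest, \eqref{AB} is therefore cooperative, and preserves the inequalities $A,B\ge0$ as $r$ increases.

\paragraph{Higher derivatives.}
In both cases
\[
Dw=G_+(U),\quad N\zeta=G_-(U),\quad ND-DN=\varkappa\,(D-N),\qquad\varkappa=\varkappa_0+\frac{N\mu_+-D\mu_-}{\mu_+-\mu_-}.
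\]
The integral curves of $D$ are called outgoing, and those of $N$ incoming. Set
\[
\pi_j=N^jw,\qquad\theta_j=D^j\zeta,\qquad J=(U,\theta_1,\pi_1),
\]
and give the weight $i-1$ to $\pi_i$. Note that $\varkappa$ is a function of $J$, affine in $(\theta_1,\pi_1)$. The following lemma is proved in section~\ref{appA}.

\begin{lemma}\label{alg}
For a sufficiently regular solution of~\eqref{log} or~\eqref{side}, the following holds.
\begin{itemize}
\item[(i)] $D\pi_1=\Phi(J):=\pi_1\p_wG_++G_-\p_\zeta G_++\varkappa(\pi_1-G_+)$.
\item[(ii)] $N\theta_j=P_j^0+P_j^1\pi_1$, where $P_j^0,P_j^1$ are smooth functions of $(U,\theta_1,\dots,\theta_j)$, affine in $\theta_j$ if $j\ge2$.
\item[(iii)] For $j\ge2$, $D\pi_j=(\p_{\pi_1}\Phi+(j-1)\varkappa)\pi_j+\mathcal R_j$, where $\mathcal R_j$ is a polynomial in $\pi_2,\dots,\pi_{j-1}$ of weight at most $j-1$, with coefficients smooth in $J$.
\item[(iv)] A product of $j\ge1$ fields $D,N$, applied to a smooth function of $U$, gives a polynomial in $\pi_2,\dots,\pi_j$ of weight at most $j-1$, with coefficients smooth in $(J,\theta_2,\dots,\theta_j)$. Only the product $N^j$ involves $\pi_j$.
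\end{itemize}
For~\eqref{side}, all these expressions vanish when all their arguments vanish.
\end{lemma}

On a curve with tangent $a_+D+a_-N$, where $a_-\ne0$, the $j$-th tangential derivative of $w$ is thus $a_-^j\pi_j$ plus terms without $\pi_j$. We will use this to compute the $\pi_j$ on a boundary, one after the other, from the boundary values of $w$ and from the $\theta_i$.

\subsection{On the Cauchy and mixed problems}

In $r>0$ we use the classical theory of diagonal quasilinear hyperbolic systems in two variables~\cite{LY}.
\begin{itemize}
\item[(F1)] Data of class $C^1$ on a non-characteristic curve determine a unique local $C^1$ solution on either side. Its value at a point depends only on the data between the feet of the two characteristics through this point. Suppose that a smooth solution is given in a domain of determinacy foliated by non-characteristic curves. Then $C^1$-close data on a nearby curve give a $C^1$-close solution on any given compact part of this domain.
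\item[(F2)] Consider a mixed problem in which the entering invariants are prescribed on the boundary, with compatible data. It has a unique $C^1$ solution, which continues as long as it is bounded in $C^1$, the system remains hyperbolic, and the boundary remains non-characteristic.
\item[(F3)] A $C^1$ solution has the regularity of its compatible data. Its $C^j$ norm is bounded in terms of its $C^1$ norm and of the $C^j$ norm of the data. For $C^1$-small perturbations of a state at rest, with data bounded in $C^j$, the $C^j$ norm of the perturbation is at most a constant times that of its data, for each $j\ge0$.
\end{itemize}
Two solutions with the same trace on a non-characteristic curve glue together without loss of regularity. We also need to prescribe data on the axis. The next result is proved in section~\ref{appB}.

\begin{proposition}\label{axis}
Let $f>0$ be smooth on an interval. Near $r=0$, system~\eqref{rad} has a unique solution with $u(t,0)=0$ and $c(t,0)=f(t)$, and $(H,v)$ is smooth in $(t,x)$. Properties (F1) and (F3) hold for this problem, including for Cartesian derivatives, if the data are measured with finitely many more derivatives.

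Moreover, consider a characteristic triangle of bounded size with base $\mathcal I$ on the axis, on which the solution is $C^1$-close to rest. If $f'\le0$ on $\mathcal I$, then $A,B\ge C^{-1}\min_{\mathcal I}|f'|$ in the triangle.
\end{proposition}

\section{Self-similar waves}\label{s3}

\subsection{The profiles}

Self-similar solutions are the solutions $U_\alpha(y)$ of~\eqref{log} that depend only on $y=z-\alpha s$. Their phase portrait is classical~\cite{Gud}, and most of the next lemma is in~\cite[Section~3]{MRRS1}. We give a proof, because we need a continuous family over the whole interval, for all $\ell$.

\begin{lemma}\label{prof}
For $\alpha\in(\alpha_*,1)$ there is a profile $U_\alpha\in C^1(\R)$, smooth for $y\ne0$, with $S>0$ and the following properties.
\begin{itemize}
\item[(i)] The corresponding flow is smooth on the axis for $t>0$, with $c(t,0)=K(\alpha)t^{\alpha-1}$. It extends smoothly to $\{t=0,\ r>0\}$, with $c>0$.
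\item[(ii)] We have $\mu_-<\alpha$, and $\mu_+-\alpha$ has the sign of $-y$.
\item[(iii)] At $y=0$, the numbers $\nu_1=\mu_+'$ and $\nu_2=\p_WG_+-W'\p_W\mu_+$ satisfy $\nu_2<\nu_1<0$. The profile is $C^n$ for every integer $n<k(\alpha):=\nu_2/\nu_1$. As $\alpha\to\alpha_*$ we have $k(\alpha)\to\infty$, while $S(0)$ and $|\nu_2|$ stay bounded away from $0$.
\item[(iv)] $K$, $U_\alpha(y)$ and $U_\alpha'(y)$ are continuous in $(\alpha,y)$. Off the curve $r=t^\alpha$, the flow depends continuously on $\alpha$ in $C^\infty_{\rm loc}$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: the phase plane.} Put $E=S^2$, $\Delta=(\alpha-V)^2-E$, $V_0=\ell(1-\alpha)/d$, and
\[
Q(V)=V(1-V)-d(\alpha-V)(V-V_0),\qquad g_1=\frac{V(1-V)(\alpha-V)}{d(V-V_0)},\qquad g_2=(\alpha-V)^2+\frac Q\ell.
\]
With the parameter $\tau$ given by $\d y=-\Delta\,\d\tau$, the profile equations become
\begin{equation}\label{ode}
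\dot V=d(V-V_0)(g_1-E),\qquad\dot E=2E(g_2-E),\qquad\text{where }g_1-g_2=\frac{Qq}{\ell d(V-V_0)}.
\end{equation}
For $V=\alpha M/(1+M)$ we have $Q=\alpha(1+M)^{-2}\Pi(M)$, with
\[
\Pi(M)=(1-\alpha)(1+M)(\ell+M)-\alpha mM.
\]
As $\alpha$ decreases from $1$ to $\alpha_*$, the smaller root $M_2$ of $\Pi$ increases from $0$ to $M_*$. The other root is $M_3=\ell/M_2>M_2$. Let $V_2<V_3<\alpha$ be the corresponding roots of the convex quadratic $Q$. The equation $Q(V_2)=0$ gives $V_0<V_2$. Since $1/V_2=1+1/M_2+m/(\ell+M_2)$, the number $q(V_2)$ has the sign of $\ell^2-dM_2^2$, and is positive. By the definition of $M_*$, we have $Q'(V_2)q(V_2)\to0$ as $\alpha\to\alpha_*$. Set
\[
V_1=\min\Big\{2V_2,\ \frac{V_2+V_3}2,\ \frac12\Big(V_2+\frac\ell{\ell+d}\Big)\Big\}.
\]
Then $g_1'<0$ on $(V_0,\alpha)$ and $g_2'<0$ on $(-\infty,V_1]$. Hence the regions
\[
\mathcal D_-=\{V_0<V<V_2,\ g_2\le E\le g_1\},\qquad\mathcal D_+=\{V_2<V\le V_1,\ g_1\le E\le g_2\}
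\]
are forward invariant for~\eqref{ode}. We have $\Delta<0$ in $\mathcal D_-$ and $\Delta>0$ in $\mathcal D_+$. In each region $V$ and $E$ are monotone in opposite senses, and converge to the point $P=(V_2,S_2^2)$, where $S_2=\alpha-V_2$.

\textit{Step 2: the two branches.} Proposition~\ref{axis} with $f=t^{\alpha-1}$ gives a solution near the axis, which is self-similar by uniqueness. As $y\to-\infty$ it satisfies $E\to\infty$ and $V\to V_0$. Suppose that $V\le V_0$, or that $V>V_0$ and $E\ge g_1$, at some very negative $y$. By~\eqref{ode}, $V$ would then move away from $V_0$ as $y$ decreases, which is impossible. So this trajectory lies in $\mathcal D_-$. It is the inner branch.

The outer branch is the trajectory through $(V_1,g_1(V_1))$. For decreasing $y$ it tends to $P$ inside $\mathcal D_+$. For increasing $y$ it stays in $\{V\le V_1,\ 0<E\le g_1(V_1)\}$, where $\Delta$ and $g_2-E$ are bounded below by positive constants. There
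\[
\Delta V'=-V(1-V)(\alpha-V)+dE(V-V_0),\qquad\Delta S'=-S(g_2-E).
\]
The first equation keeps $V$ bounded below. Hence $S$, and then $V$, tend to $0$ exponentially. We have $V'=-V/\alpha+O(V^2+S^2)$ and $S'/S=-1/\alpha+O(|V|+S^2)$. So, with $\vartheta=e^{-y/\alpha}=tr^{-1/\alpha}$, the pair $(V,S)/\vartheta$ solves a differential equation in $\vartheta$ which is regular at $\vartheta=0$, and $S/\vartheta$ has a positive limit. Since $(u,c)=r^{1-1/\alpha}(V,S)/\vartheta$, the flow extends to $t=0$.

\textit{Step 3: the sonic point.} The Jacobian matrix of~\eqref{ode} at $P$ is
\[
\begin{pmatrix}a_1g_1'&-a_1\\a_2g_2'&-a_2\end{pmatrix},\qquad a_1=d(V_2-V_0),\quad a_2=2S_2^2.
\]
Its entries are negative, and its determinant is $-a_2Q'(V_2)q(V_2)/\ell>0$. So $P$ is a stable node with distinct eigenvalues. The weak eigenvector has components of opposite signs, and the strong one has components of the same sign. Both branches are therefore tangent to the weak direction, and they arrive from opposite sides. By the Poincar\'e--Dulac theorem~\cite{Arn}, in suitable analytic coordinates each branch is a curve $x_2=|x_1|^k(C+C'\log|x_1|)$, where $k>1$ is the ratio of the eigenvalues. Together they form a graph $W=W(Z)$, of class $C^n$ for $n<k$.

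The equation $Z'=G_-/(\mu_--\alpha)$ is regular at $P$, where its right-hand side equals $q(V_2)>0$. Hence $P$ is crossed at a finite value of $y$, which we translate to $0$, and the profile is $C^n$. This proves (i) and (ii).

After division by $\alpha-\mu_->0$, system~\eqref{ode} reads $\dot W=G_+$, $\dot Z=(\mu_+-\alpha)G_-/(\mu_--\alpha)$. Its weak eigenvalue is the limit of $\dot Z/(Z-Z(0))$, which is $\mu_+'(0)=\nu_1$. Its trace is $\p_WG_++Z'(0)\p_Z\mu_+=\nu_1+\nu_2$. So $\nu_2$ is the strong eigenvalue. As $\alpha\to\alpha_*$ the determinant tends to $0$, while $S_2=\alpha/(1+M_2)$ and the trace do not. This proves (iii).

Finally, the direction of each branch, seen from $P$, stays in a closed quadrant that does not contain the strong direction. The convergence of the branch to $P$, and of its direction to the weak one, is therefore locally uniform in $\alpha$. Together with Proposition~\ref{axis} and continuous dependence for differential equations, this gives (iv).
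\end{proof}

\subsection{Exponents close to 1}

\begin{lemma}\label{weak}
As $\alpha\to1$, we have $K(\alpha)\to1$ and $\sup|u|/c\to0$, and the flow tends to $(u,c)=(0,1)$ in $C^\infty_{\rm loc}(\{0\le t<r\})$. On the segment $\{r=1,\ |t-1|\le1/4\}$ we have $(u,c,B)\to(0,1,0)$ uniformly, and $A,B>0$ there for $\alpha$ close to $1$.
\end{lemma}

\begin{proof}
We have $V_1=2V_2=O(1-\alpha)$, and $dV_0/V_2\to m$ because $Q(V_2)=0$. Let $M=V/S$. The profile equations give
\begin{equation}\label{two}
\big(\log(e^yS)\big)'=\frac{d(V-V_0)+V'}{\ell(\alpha-V)},\qquad\Delta\,(\log M)'=E\Big(m-\frac{dV_0}V\Big)+O(1-\alpha),
\end{equation}
the second identity being used for $0<V\le V_1$.

For $y\le0$, $V$ is monotone and $V_0<V\le V_2$. The first identity gives $S\ge\frac12e^{-y/2}$. Then $E\le g_1$ gives $d(V-V_0)\le4V_2e^y$, so that $e^yS\to1$ uniformly on $y\le0$. In particular $K(\alpha)\to1$.

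The function $M$ increases until $V$ reaches $V_1$, and at that point $M\ge2M_2$. If $M\ge2M_2$ and $S\ge2/3$, then $V\ge\frac43V_2$, so $M'>0$ by~\eqref{two}. Thus $M>M_2$ for $y>0$ as long as $S\ge2/3$. On this range $V$ is positive, and it increases and then decreases, so its variation is at most $2V_1$. By~\eqref{two}, $e^yS\to1$ and $M\to0$ uniformly on $y\le1/3$. For $y>0$, up to and including $\vartheta=0$, the differential equations are regular along the limit $(V,S)=(0,e^{-y})$, $\alpha=1$. Continuous dependence gives the convergence in $\{0\le t<r\}$, and $\sup|M|\to0$.

It remains to compute
\[
A=\frac r{t^2}(\alpha W'+W)=\frac r{t^2}\,\frac{S^2\,\Pi(M)}{\mu_+-\alpha},\qquad B=-\frac r{t^2}(\alpha Z'+Z)=\frac r{t^2}\,\frac{S^2\,\Pi(-M)}{\alpha-\mu_-}.
\]
On the segment we have $|y|\le1/3$. There $\Pi(-M)$ is positive and tends to $0$, and $\Pi(M)$ has the sign of $-y$. At $y=0$, $A$ has the sign of $\Pi'(M_2)M'(0)/\nu_1$, which is positive.
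\end{proof}

\section{A smooth implosion with a drifting exponent}\label{s4}

\begin{proposition}\label{drift}
Let $\bar\alpha\in(\alpha_*,1)$, let $\epsilon>0$, and let $\mathcal K$ be a compact subset of $[0,\infty)^2\setminus\{(0,0)\}$. There is a smooth radial solution on $([0,\infty)\times\R^d)\setminus\{(0,0)\}$, with $c>0$, such that:
\begin{itemize}
\item[(i)] $c\to\infty$ at the origin, with $c(t,0)=t^{\alpha_*-1+o(1)}$ and $c(0,r)=r^{1-1/\alpha_*+o(1)}$;
\item[(ii)] $c(t,0)=K(\bar\alpha)t^{\bar\alpha-1}$ for $t\ge\epsilon$, and the solution is $\epsilon$-close in $C^1(\mathcal K)$ to the self-similar flow of exponent $\bar\alpha$.
\end{itemize}
\end{proposition}

This section is devoted to the proof. We use the variables~\eqref{log}, and write $I=(\alpha_*,\bar\alpha]$. The solution is built from the axis outward: first in a core, then in a thin layer around the sonic curve, and finally down to $t=0$.

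\subsection{The sonic layer and the data}

Let $J_\alpha(y)$ be the value of $J$ on the profile. At $y=0$ the fields $D$ and $N$ act on functions of $y$ as $0$ and $-2S_2\,\d/\d y$. By Lemma~\ref{prof} (iii),
\[
\varkappa=-\nu_1,\qquad\p_{\pi_1}\Phi+(j-1)\varkappa=\nu_2-j\nu_1\qquad\text{at }J=J_\alpha(0).
\]
Let $L_0=2/\inf_IS_2$. Choose a closed box $\mathcal B_\alpha$ centered at $J_\alpha(0)$, and then a half-width $h(\alpha)>0$, both small and continuous in $\alpha\in I$. We require that $J_\alpha(y)$ be interior to $\mathcal B_\alpha$ for $|y|\le2h$, and that, for $J\in\mathcal B_\alpha$ and $|y|\le2h$,
\begin{gather}
\mu_--\alpha\le-S_2,\qquad|\mu_+-\alpha|\le1/(2L_0),\label{c1}\\
\p_WG_+(U)-W_\alpha'(y)\,\p_W\mu_+\le\nu_2/2,\qquad\p_{\pi_1}\Phi\le(\nu_2-\nu_1)/2,\label{c2}\\
\p_{\pi_1}\Phi+(j-1)\varkappa\le\nu_2/4\qquad\text{for }2\le j\le k(\alpha)/2.\label{c3}
\end{gather}
One more smallness condition on $h$ appears in the proof of Lemma~\ref{layer}.

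Fix a smooth $\varphi\ge0$, supported in $(-1,1)$, with $\sum_n\varphi(s-n)=1$. Given a nondecreasing sequence $(\alpha_n)_{n\in\mathbb Z}$ in $I$ and a function $F$ on $I$, set $[F](s)=\sum_nF(\alpha_n)\varphi(s-n)$, and $\alpha(s)=\sum_n\alpha_n\varphi(s-n)$. For a continuous function $\delta:I\to(0,1)$, we call the sequence \emph{$\delta$-slow} if
\[
|\alpha_n-\alpha(s)|\le\delta(\alpha(s))\qquad\text{whenever }|n-s|\le1/\delta(\alpha(s)).
\]
For any $\delta$ there are $\delta$-slow sequences which equal $\bar\alpha$ for large $n$ and tend to $\alpha_*$, as slowly as we wish, as $n\to-\infty$. It suffices to take small enough increments on each compact part of $I$. The truncated sequences $(\alpha_{\max(n,-i)})_n$ are then $\delta$-slow too.

Let $X'(s)=\alpha(s)$ and $y=z-X(s)$. The \emph{core} is $\{y\le-[h]\}$ and the \emph{layer} is $\{|y|\le[h]\}$. We prescribe
\begin{equation}\label{data}
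c(e^s,0)=[K](s)\,e^{X(s)-s},\qquad W=[W^{\rm out}](s)\ \text{ on }y=[h](s),
\end{equation}
where $W^{\rm out}(\alpha)=W_\alpha(h(\alpha))$.

A translation in $(s,z)$ is a scaling of~\eqref{rad}. After translating $(s_0,X(s_0))$ to the origin, the data~\eqref{data} are close in $C^\infty_{\rm loc}$ to those of $U_{\alpha(s_0)}$ when $\delta$ is small. By Lemma~\ref{prof} (ii), the curves $y={\rm const}<0$ are non-characteristic for the profile, and the characteristics through each point of the core reach the axis. Hence Proposition~\ref{axis} and (F1) apply if $\delta$ is small enough. They give a smooth solution in the core near each $s_0$, as close to $U_{\alpha(s_0)}$ as we wish. These local solutions agree by uniqueness. On the left edge $y=-[h]$, the derivatives of order $j$ are bounded by $B_j(\alpha(s))$. Here and below, $B_j$ denotes a locally bounded function on $I$ which does not depend on the $\delta$-slow sequence.

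\subsection{Existence in the layer}

In the layer we use $\tilde s=s+L_0y$ as evolution variable. By~\eqref{c1}, $\tilde s$ increases with $s$ on outgoing characteristics, and with $y$ on incoming ones. Thus, for a solution close enough to the profile, both invariants enter through the left edge, and only $W$ enters through the right edge. We prescribe the trace of the core solution on the left, and~\eqref{data} on the right.

\begin{lemma}\label{layer}
Let $e:I\to(0,1)$ be continuous. There is a function $\delta$ with the following property. Suppose that a $\delta$-slow sequence equals a constant $\alpha_-$ near $-\infty$, with $k(\alpha_-)>4$. Then the mixed problem has a solution in the whole layer, equal to $U_{\alpha_-}$ near $s=-\infty$. It is of class $C^n$ for $n<k(\alpha_-)$, and
\begin{equation}\label{boot}
|J(s,y)-J_{\alpha(s)}(y)|\le e(\alpha(s)).
\end{equation}
\end{lemma}

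\begin{proof}
We may decrease $e$ and $\delta$ so that~\eqref{boot} implies that $J\in\mathcal B_{\alpha(s)}$, and that the characteristics cross the edges transversally as described above. Near $s=-\infty$ the data are those of $U_{\alpha_-}$, so this profile is a solution there. By (F2) and (F3), it suffices to show that~\eqref{boot} cannot become an equality at a first time $\tilde s$. As long as~\eqref{boot} holds, we can integrate Lemma~\ref{alg} (ii) along incoming characteristics from the left edge. By induction on $j$, this gives
\begin{equation}\label{theta}
|\theta_j|\le B_j(\alpha(s))\qquad\text{for }j+1<k(\alpha_-).
\end{equation}

It is enough to find $\delta$ on each compact part of $I$. Suppose that this is impossible. Then there are solutions with a first time of equality, which we translate to $\tilde s=0$, and whose data converge in $C^\infty_{\rm loc}$ to those of some profile $U_\alpha$. We show that $J\to J_\alpha$ uniformly on $\tilde s=0$, which is a contradiction.

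By~\eqref{boot}, \eqref{theta} and Lemma~\ref{alg} (ii), the functions $U$ and $\theta_1$ are uniformly Lipschitz on compact sets. A subsequence converges to a Lipschitz solution $U$ on $\{|y|\le h(\alpha),\ \tilde s\le0\}$, which has the same boundary data as $U_\alpha$. Let $(\widetilde W,\widetilde Z)=U-U_\alpha$. Integration along incoming characteristics gives
\[
\sup|\widetilde Z|\le Ch\,(\sup|\widetilde W|+\sup|\widetilde Z|).
\]
Along outgoing ones, \eqref{c2} gives $D|\widetilde W|\le\frac{\nu_2}2|\widetilde W|+C|\widetilde Z|$. Followed backward, such a characteristic either reaches an edge, where $\widetilde W=0$, or stays in the layer forever. Since $\widetilde W$ is bounded, we get $\sup|\widetilde W|\le C\sup|\widetilde Z|$ in both cases. These constants are locally bounded in $\alpha$ and independent of $h$. If $h(\alpha)$ was chosen small enough, it follows that $U=U_\alpha$. The limit of $\theta_1=DZ$ is then also that of the profile.

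It remains to treat $\pi_1$. On the edges it is determined by $U$ and by the tangential derivative of $W$, so it converges there. Follow the outgoing characteristic backward from a point of $\tilde s=0$, for a time $L$ or until it meets an edge. It converges to a characteristic of the profile, and $D\pi_1=\Phi(U,\theta_1,\pi_1)$ holds along both. By the second inequality in~\eqref{c2}, the upper limit of the difference between the two values of $\pi_1$ is at most $Ce^{(\nu_2-\nu_1)L/2}$. Since $L$ is arbitrary, $\pi_1$ converges.
\end{proof}

\subsection{Smoothness and the outer region}

\begin{proof}[Proof of Proposition~\ref{drift}]
\textit{Step 1.} We fix a small function $e$, as required in Step 2, and then $\delta$. By~\eqref{theta} and the remark after Lemma~\ref{alg}, $|\pi_j|\le B_j(\alpha(s))$ on both edges. We enlarge $B_j$ so that it bounds the coefficients of $\mathcal R_j$ on $\mathcal B_\alpha$. We also let $B_0$ bound $c$ and $1/c$, for the self-similar flow, on the segments $\{t=1,\ r\le e^{2h}\}$ and $\{r=e^h,\ 0\le t\le1\}$. By a diagonal argument, we can choose a $\delta$-slow sequence which equals $\bar\alpha$ for large $n$, and tends to $\alpha_*$ so slowly that
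\begin{equation}\label{slow}
B_j(\alpha(s))\le C_j(1+|s|)\qquad\text{for every }j.
\end{equation}

Apply Lemma~\ref{layer} to the sequence truncated at $-i$. Fix $j\ge2$, and $s_j$ such that $k(\alpha(s))\ge2j+1$ for $s\le s_j$. Take $i\ge|s_j|$. By~\eqref{c3} and Lemma~\ref{alg} (iii),
\[
D|\pi_j|\le-\nu_0|\pi_j|+|\mathcal R_j|\qquad\text{for }s\le s_j,\qquad\nu_0=\tfrac14\inf_I|\nu_2|>0.
\]
We integrate this from an edge or from $s=-\infty$. In the second case there is no initial term, since $\pi_j$ is bounded near $-\infty$ for each fixed $i$. By~\eqref{slow} and induction on $j$, $|\pi_j|$ is bounded for $s\le s_j$ by a polynomial in $|s|$ that does not depend on $i$. For $s\ge s_j$, the same linear equation gives bounds on compact sets, again independent of $i$.

By~\eqref{theta} and Lemma~\ref{alg} (iv), every derivative of $U$ is therefore locally bounded as $i\to\infty$. A subsequence converges to a solution which is smooth in the closed layer. It satisfies~\eqref{boot}, and has the data of the untruncated sequence.

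\textit{Step 2.} We solve the Cauchy problem from the right edge toward $t=0$. For the self-similar flow, the region $\{y\ge h\}\cup\{t=0,\ r>0\}$ is foliated by the non-characteristic curves $tr^{-1/\alpha}={\rm const}$. The flow is smooth there, and both characteristics through each point reach the edge. We rescale at each $s_0$ and use (F1). If $e$ and $\delta$ are small enough, the solution exists near the segment $r={\rm const}$ which joins the edge point of parameter $s_0$ to $t=0$, and it is $C^1$-close to the self-similar flow. By uniqueness and (F3), we obtain a smooth solution in the whole quadrant minus the origin.

On this segment, and in the core and the layer at time $e^{s_0}$, the ratio of $c$ to $e^{X(s_0)-s_0}$ lies between $1/(2B_0)$ and $2B_0$. Since $X(s)=(\alpha_*+o(1))s$ as $s\to-\infty$, (i) follows from~\eqref{slow}. For (ii), we take $e(\bar\alpha)$ small, shift the sequence so that $\alpha(s)=\bar\alpha$ for $s\ge-n_0$ with $n_0$ large, and choose $X(s)=\bar\alpha s$ there.
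\end{proof}

\section{Connection with the fluid at rest}\label{s5}

We now use the variables~\eqref{side}, and set
\[
a=\frac m2-\frac18.
\]
We fix a small $\eta>0$ depending only on $d$ and $\gamma$. In this section $\delta>0$ is a number, small with respect to $\eta$, and $R$ is a large parameter. Constants never depend on $R$. Those written in front of $\delta$ or $\eta$ depend only on $d$ and $\gamma$, and in the second case they are independent of the choice of $\eta$.

\begin{proposition}\label{shell}
Let $\delta$ be small and $\bar\alpha$ close enough to $1$. There is a solution $U^1$ from Proposition~\ref{drift} with the following property. For all large $R$ there are $T_R>0$, $c_\infty\in(\frac12,2)$ and a smooth radial solution on $([0,T_R]\times\R^d)\setminus\{(0,0)\}$ such that:
\begin{itemize}
\item[(i)] $T_R/R\to\infty$, the solution equals $U^1$ near the origin, and $U=0$ if $r\ge10T_R$ or $t\ge4R+r/c_\infty$;
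\item[(ii)] $|U|\le C\delta$ wherever the solution differs from $U^1$, and for $r\ge1$ we have $|U|\le Cr^{-a}$ and $|\nabla_{t,r}U|\le C/r$;
\item[(iii)] at $t=T_R$, with $H_\infty$ the height corresponding to $c_\infty$,
\[
\|(H-H_\infty,v)\|_{L^2}^2\le CR^{5/4},\qquad\|\nabla^k(H,v)\|_{L^2}^2\le C_kR^{1-7k/4}\quad(k\ge1).
\]
\end{itemize}
If $U^1$ is replaced by the self-similar flow of exponent $\bar\alpha$, then (i) and (ii) hold with a $C^1$ solution.
\end{proposition}

The rest of this section is the proof. We keep $U^1$ outside the three regions
\[
\mathcal C=\{t\ge(1+\eta)\max(1,r)\},\quad\mathcal W=\{r\ge1,\ |t-r|\le\eta r\},\quad\mathcal E=\{r\ge\eta/8,\ 0\le t\le(1-\eta)r\},
\]
and we construct the solution in these regions, in this order.

\subsection{The inner region and the data}

Let $b=1-\bar\alpha$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. On the axis we prescribe $f(t)=K(\bar\alpha)t^{-b}$ for $\eta/4\le t\le4$, and then
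\[
f'(t)=-b\,\phi(t)\chi(t/R).
\]
Here $\phi>0$ interpolates, with a fixed cutoff, between $K(\bar\alpha)t^{-1-b}$ for $t\le4$ and $t^{-1-a}$ for $t\ge5$. Let $c_\infty=f(\infty)$. Then $|(t\p_t)^j(f-c_\infty)|\le C_jb\,t^{-a}$, and $c_\infty\to1$ as $b\to0$, uniformly in $R$.

For a flow close to rest, a point $(t,r)\in\mathcal C$ depends only on the part $[\eta t/4,2t]$ of the axis. We rescale by $t$ and apply Proposition~\ref{axis}. For small $b$ we get a solution in $\mathcal C$ with $|\p^jU|\le C_jb\,t^{-a-j}$ and $A,B\ge0$. It vanishes for $t\ge4R+r/c_\infty$. On the upper edge $t=(1+\eta)r$ of $\mathcal W$, it satisfies $A\ge C^{-1}b\,r^{-1-a}$ for $r\le R$.

We choose $b$ small, using Lemma~\ref{weak}, and then $\epsilon$ small in Proposition~\ref{drift}. By uniqueness, the solution in $\mathcal C$ agrees with $U^1$ near $\{t=1+\eta,\ r\le1\}$. We can arrange that $|c_\infty-1|\le\delta$, and that $U^1$ is smaller than $\delta/10$ in $C^1$ near the segment $\{t=(1-\eta)r,\ \eta/32\le r\le1\}$. We can also arrange that, on the side $r=1$ of $\mathcal W$ and on its upper edge,
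\begin{equation}\label{entry}
|U|+r|B|\le\delta r^{-a},\qquad A,B\ge0,\qquad A\ge C^{-1}r^{-1-a}\ \text{ if }r\le R.
\end{equation}

As $r$ increases, both invariants enter $\mathcal W$ through the upper edge. Only $w$ enters through the lower edge $t=(1-\eta)r$, and there we prescribe $w=\chi(r/R)\,w_b(r)$, where
\[
rw_b'+\tfrac m2w_b=\psi,\qquad w_b(1)=w^1(1-\eta,1).
\]
Let $\psi^1$ be the left-hand side of this equation for the trace of $w^1$. For a small $\epsilon_1>0$, we take a smooth $\psi$ such that
\[
\psi=\psi^1\ \text{ on }[1,1+\epsilon_1],\qquad\psi^1\le\psi\le5\delta r^{-a}\ \text{ on }[1,1+2\epsilon_1],\qquad\psi=5\delta r^{-a}\ \text{ afterwards}.
\]
Since $m/2-a=1/8$, we have $|w_b|\le40\delta r^{-a}$. Also $r|w_b'|\le C\delta r^{-a}$ and $|(r\p_r)^jw_b|\le C_jr^{-a}$. Near $r=1$ the mixed problem in $\mathcal W$ is solved by $U^1$, so its data are compatible.

\subsection{Existence in the wedge}

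Let $\Lambda(r)=\int_1^r\rho^{-m/2}\,\d\rho$. For a small constant $\epsilon_0>0$, we define $T_R$ by
\begin{equation}\label{TR}
\Lambda(4T_R)=\epsilon_0R^{7/8}.
\end{equation}
Then $T_R/R\to\infty$. We denote by $\sigma$ the radius at which an outgoing characteristic enters $\mathcal W$. The characteristic is called \emph{early} if $\sigma\le R$, and \emph{late} otherwise. We set $\cA=r^{m/2}A$.

\begin{lemma}\label{wedge}
The solution exists in $\mathcal W$ for $r\le4T_R$, and
\begin{equation}\label{amp}
|w|\le40\delta r^{-a},\qquad|\zeta|\le2\delta r^{-a},\qquad|\theta_1|+r|B|\le C\delta r^{-a},\qquad r|A|\le C.
\end{equation}
On late characteristics, $|\cA|\le C\sigma^{-7/8}$. On early ones, $B\ge0$ and $\cA\ge C^{-1}r^{-7/8}$, and $\cA\le CR^{-7/8}$ when $r\ge T_R/2$.
\end{lemma}

\begin{proof}
By (F2) it suffices to prove the estimates. By continuity we may assume that $|w|\le50\delta r^{-a}$, $|\zeta|\le3\delta r^{-a}$ and $|\theta_1|\le1$. Then $\mu_\pm=\pm1+O(\delta)$, so the edges are non-characteristic.

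\textit{Step 1: amplitudes.} Along an incoming characteristic in $\mathcal W$, $\log r$ varies by at most $2\eta$. Since $N\zeta=G_-$, we get $|\zeta|\le(1+C\eta)\delta r^{-a}\le2\delta r^{-a}$. Next,
\begin{equation}\label{Gt}
Dw+\tfrac m2w=\widetilde G,\qquad\widetilde G:=G_++\tfrac m2w=\tfrac m2\zeta+O(|U|^2),
\end{equation}
and $|\widetilde G|\le4\delta r^{-a}$. This gives $|w|\le40\delta r^{-a}$.

To bound $\theta_1$ we follow Lax. Let $\Theta(U,\theta_1)$ solve $\p_w\Theta+P_1^1\p_{\theta_1}\Theta=0$, with $\Theta=\theta_1$ for $w=0$. Then $\Theta=\theta_1+O(|U|)$, and $N\Theta=G_-\p_\zeta\Theta+P_1^0\p_{\theta_1}\Theta=O(|U|+|\theta_1|)$. Gronwall's lemma gives $|\theta_1|\le C\delta r^{-a}$. The same bound holds for $rB$, because $\theta_1=G_--(\mu_+-\mu_-)rB$.

\textit{Step 2: signs.} On the lower edge, for $r\le3R$, we have
\[
(\mu_+-1+\eta)\,rA=rw_b'-G_+=\psi-\widetilde G.
\]
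This is at least $\delta r^{-a}$ for $r\ge1+2\epsilon_1$. It is positive at $r=1$, by~\eqref{entry}. By Step 1, the derivative of $\widetilde G$ along the edge is bounded independently of $\epsilon_1$. Since $\psi\ge\psi^1$, the expression stays bounded below on $[1,1+2\epsilon_1]$ if $\epsilon_1$ is small. So every early characteristic enters with $\cA\ge C^{-1}\sigma^{-7/8}$.

Consider the part of $\mathcal W$ lying above the outgoing characteristic that leaves the lower edge at $r=R$. It contains all early characteristics. It is determined by data for which $A,B\ge0$, so $A,B\ge0$ there by~\eqref{AB}.

\textit{Step 3: the Riccati equation.} Let $\lambda=-\p_w\mu_+$, which lies between two positive constants. Along outgoing characteristics, \eqref{AB} gives
\begin{equation}\label{ric}
\frac{\d\cA}{\d r}=-\lambda r^{-m/2}\cA^2+O(\delta r^{-1-a})\,\cA+r^{m/2-1}B\,\p_\zeta G_+.
\end{equation}
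The last term is $O(r^{-15/8})$, and $|\cA|\le C\sigma^{-7/8}$ at the entry. Where $A>0$ we have $D(rA)\le rA-\lambda(rA)^2+C$, so $rA\le C$.

On a late characteristic, $\sigma^{-7/8}\Lambda(4T_R)\le\epsilon_0$. If $\epsilon_0$ is small, a continuity argument in~\eqref{ric} gives $|\cA|\le C\sigma^{-7/8}$. Since $r^{1-m/2}\le1+\Lambda(r)$, it follows that $r|A|\le C$.

On an early characteristic the last term of~\eqref{ric} is nonnegative. Since $m/2+7/8=1+a$, a small multiple of $r^{-7/8}$ is a subsolution, and the lower bound follows. Finally, on $[R,r]$ the linear coefficient in~\eqref{ric} has a bounded integral, and the last term has integral $O(R^{-7/8})$. Comparison with $\d Y/\d\Lambda=-C^{-1}Y^2$ gives
\[
\cA\le CR^{-7/8}+\frac C{\Lambda(r)-\Lambda(R)}.
\]
For $r\ge T_R/2$, the denominator is at least $C^{-1}R^{7/8}$.
\end{proof}

By uniqueness, the solution also vanishes in the part of $\mathcal W$ where $t\ge4R+r/c_\infty$.

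\subsection{Localization of the wave}

All the boundary data vanish for $r\ge R_1:=8R/\eta$. We show that from then on the wave is concentrated in a shell of width comparable to $R$. Set
\[
\tau=t-r/c_\infty,\qquad\tilde\sigma=\max(\sigma,R_1),\qquad\mathcal N(r)=R^{1/8}r^{-m/2}.
\]

\begin{lemma}\label{loc}
There is a constant $K_1$ such that, in $\mathcal W$ and for $R_1\le r\le4T_R$,
\[
|\zeta|\le K_1\mathcal N(r)\Big(\frac{R_1}r\Big)^{3/4},\qquad|w|\le8K_1\mathcal N(r)\Big(\frac{R_1}{\tilde\sigma}\Big)^{3/4},\qquad|\tau|\le3\eta\tilde\sigma.
\]
\end{lemma}

\begin{proof}
By~\eqref{amp} we can choose $K_1$, independent of $\epsilon_0$, such that $|U|\le K_1\mathcal N/10$ for $R_1\le r\le2R_1$. Assume that the first bound holds up to some radius.

In~\eqref{Gt} we have $|\widetilde G|\le2|\zeta|+C\delta r^{-a}|w|$. We integrate the equation for $r^{m/2}w$ from $r=\tilde\sigma$, where $w=0$ if $\sigma>R_1$. This gives the second bound.

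At $r=\tilde\sigma$ we have $|\tau|\le2\eta\tilde\sigma$, and afterwards $|\d\tau/\d r|\le C|U|\le CK_1\mathcal N$. By~\eqref{TR}, $\tau$ changes by at most $CK_1\epsilon_0R$. This is less than $\eta R_1$ if $\epsilon_0$ is small, which gives the third bound.

Consequently $|w|\le8K_1\mathcal N\,(3\eta R_1/|\tau|)^{3/4}$. An incoming characteristic which reaches a radius $r\ge2R_1$ starts with $\zeta=0$. Along it, $|\d\tau/\d r|\ge1$ and $|\tau|\le2\eta r$. Integrating $N\zeta=G_-$, we get
\[
|\zeta|\le\frac{CK_1\mathcal N(r)}r\int_{|\tau|\le2\eta r}\Big(\frac{\eta R_1}{|\tau|}\Big)^{3/4}\d\tau\le C\eta\,K_1\mathcal N(r)\Big(\frac{R_1}r\Big)^{3/4}.
\]
Since $\eta$ is small, this improves the first bound, and the lemma follows by continuity.
\end{proof}

\subsection{Higher derivatives}

Set $\cM=\cA$ on early characteristics, and $\cM=\sigma^{-7/8}$ on late ones. The next lemma says that each derivative gains a factor $\cM$. It is the reason why the wave becomes small in every $H^k$, although the higher derivatives of $U^1$ are not small.

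\begin{lemma}\label{high}
In $\mathcal W$, for $r\le4T_R$ and $k\ge1$, we have $|\nabla^k(H,v)|\le C_kr^{-m/2}\cM^k$.
\end{lemma}

\begin{proof}
Let $\varrho=r^{1-m/2}\cM$ and $\Psi_j=r^{j-m/2}\cM^j=\varrho\,(r\cM)^{j-1}$. By Lemma~\ref{wedge} and~\eqref{TR},
\begin{equation}\label{M}
C^{-1}r^{-a}\le\varrho\le C,\qquad r|A|\le C\varrho,\qquad r\cM\ge C^{-1}r^{1/8}.
\end{equation}
Since $\pi_1=G_++(\mu_+-\mu_-)rA$, we have $|J|\le C\varrho$.

\textit{Step 1.} We claim that $|\theta_j|\le C_jr^{-a}$. This holds on $r=1$ and on the upper edge. Suppose that it holds for lower orders. Since $\pi_1$ is bounded, Lemma~\ref{alg} (ii) gives
\[
\big|N\big(\theta_j-P_j^1(0)\,w\big)\big|\le C_j\big(|U|+|\theta_1|+\dots+|\theta_j|\big).
\]
The claim follows from Gronwall's lemma. By the remark after Lemma~\ref{alg}, we also have $|\pi_j|\le C_jr^{-a}\le C_j\Psi_j$ at the entry of every outgoing characteristic.

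\textit{Step 2.} We prove by induction that $|\pi_j|\le C_j\Psi_j$. The case $j=1$ is known, so let $j\ge2$. The formulas for $\varkappa$ and $\Phi$ give $\varkappa=1-\lambda rA+O(r^{-a})$ and $\p_{\pi_1}\Phi=1-\frac m2-2\lambda rA+O(r^{-a})$. Hence
\[
D\pi_j=\Big(j-\frac m2-(j+1)\lambda rA+O(r^{-a})\Big)\pi_j+\mathcal R_j.
\]
By~\eqref{M} and the induction hypothesis, a monomial of $\mathcal R_j$ with at least two factors is $O(\varrho\Psi_j)$. A monomial with one factor is $O(\Psi_{j-1})$. The term with no factor vanishes at $J=0$, so it is $O(\varrho)$. Therefore $|\mathcal R_j|\le C(\varrho+r^{-1/8})\Psi_j$.

Let $Y=|\pi_j|/\Psi_j$, which is bounded at the entry. On an early characteristic, $rA=\varrho$ and $B\ge0$. Then~\eqref{ric} gives $D\log\Psi_j\ge j-\frac m2-j\lambda\varrho-Cr^{-a}$, and so
\[
DY\le(C-\lambda Y)\varrho+Cr^{-1/8}(1+Y).
\]
The first term is negative for large $Y$, and $r^{-1/8}$ is integrable against $\d r/r$. So $Y$ is bounded. On a late characteristic $\cM$ is constant, and $DY\le C(\varrho+r^{-1/8})(1+Y)$. Here $\int\varrho\,\d r/r\le\epsilon_0$ by~\eqref{TR}, so $Y$ is bounded again.

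\textit{Step 3.} The fields $r\p_r$ and $r\p_t$ are combinations of $D$ and $N$, with coefficients smooth in $U$. By Lemma~\ref{alg} (iv) and~\eqref{M}, we obtain $r^k|\nabla^k(H,v)|\le C_k\Psi_k$.
\end{proof}

\subsection{The outer region}

\begin{proof}[End of the proof of Proposition~\ref{shell}]
On the line $t=(1-\eta)r$ we take as Cauchy data the trace of $U^1$ for $\eta/32\le r\le1$. For $r\ge1$ we take $\chi(r/T_R)$ times the trace of the solution in $\mathcal W$. These data, and their tangential derivative multiplied by $r$, are bounded by $C\delta r^{-a}$. By Step 1 of Lemma~\ref{high}, their derivatives of order $j$ are $O(r^{-a-j})$.

For a flow close to rest, a point of $\mathcal E$ at radius $r$ depends only on the data at radii in $[r/4,2r/\eta]$. We rescale by $r$ and use (F1) and (F3). This gives a solution in $\mathcal E$ with
\[
|U|\le C\delta r^{-a},\qquad|\p^jU|\le C_jr^{-a-j},\qquad|U|\le C\mathcal N(r)(R/r)^{3/4}\ \text{ for }r\ge4R_1.
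\]
The last bound follows from Lemma~\ref{loc}, since $w=0$ on the lower edge for $r\ge4R$. By uniqueness, the solution equals $U^1$ for $r\le\eta/4$, and it vanishes for $r\ge10T_R$. The cutoff changes the data only at points where $t>T_R$. So all the pieces glue into a smooth solution for $t\le T_R$, which satisfies (i) and (ii).

Let $t=T_R$. The solution vanishes in $\mathcal C$. In $\mathcal W$, Lemmas~\ref{wedge} and~\ref{loc} give
\[
r^{m/2}|U|\le CR^{1/8}(1+|\tau|/R)^{-3/4},\qquad\cM\le C\tilde\sigma^{-7/8}\le C(R+|\tau|)^{-7/8}.
\]
We use Lemma~\ref{high}, and integrate the squares against $r^m\,\d r$. This gives the bounds $CR^{5/4}$ and $C_kR^{1-7k/4}$. The region $\mathcal E$ contributes at most $CR^{1/4}(R/T_R)^{3/2}T_R$ and $C_kT_R^{5/4-2k}$ respectively, and these obey the same bounds. This proves (iii).

Now let $U^1$ be the self-similar flow. The construction in $\mathcal C$ is unchanged. Lemma~\ref{wedge}, and the existence of a $C^1$ solution in $\mathcal E$, use only $C^1$ bounds and the equations for $A$, $B$ and $\theta_1$ along characteristics. These equations hold for $C^1$ solutions. So (i) and (ii) remain true.
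\end{proof}

\section{Application to small data and to the control problem}\label{s6}

\subsection{Small data}

\begin{proof}[Proof of Theorem~\ref{th3}]
Take the solution of Proposition~\ref{shell}, and let $L=R^{7/8}$. The functions $(H,-v)(T_R-Lt,Lx)$ solve the equations, and become singular only at the point $(T_R/L,0)$. Their initial perturbation is smooth and compactly supported. By (iii), its squared $L^2$ norm is at most $CL^{-d}R^{5/4}\le CR^{-1/2}$. For $k\ge1$, the squared $L^2$ norm of its derivatives of order $k$ is at most
\[
C_kL^{2k-d}R^{1-7k/4}=C_kR^{1-7d/8}\le C_kR^{-3/4}.
\]
A further scaling, by a bounded factor, changes $c_\infty$ into $\bar c$. We let $R\to\infty$.

The behavior at the singular point is given by Proposition~\ref{drift} (i), since $H$ is proportional to $c^\ell$. Elsewhere $H$ is continuous and positive, and it is constant outside a compact set. Hence $\inf H>0$.
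\end{proof}

\subsection{Construction of the control}

\begin{proof}[Proof of Theorems~\ref{th1} and~\ref{th2}]
We may assume that $x_0=0$. We reverse and rescale the solution of Proposition~\ref{shell}, so that the point $(t,x)$ corresponds to the time $T_R(1-t/T)$ and the radius $c_\infty T_R|x|/(\bar cT)$. This gives an uncontrolled solution $(H,v)$ with rest state $(H_0,0)$, singular only at $(T,0)$. By (G) and Proposition~\ref{shell} (i), it is at rest on $\overline O$ for $t$ near $0$, if $R$ is large.

Choose $\chi_O\in C_c^\infty(O)$ such that the closure $\mathcal K$ of $O\cap\{\chi_O\ne1\}$ lies in $\omega\setminus\{0\}$. By Proposition~\ref{shell} (ii), as $R\to\infty$,
\begin{equation}\label{small}
|H-H_0|+|v|=o(1),\qquad|\nabla_{t,x}(H,v)|=O(1)\qquad\text{uniformly on }[0,T]\times\mathcal K.
\end{equation}
There is no control in the mass equation, so we cut off a potential. Let $F=-\int_0^tHv\,\d t'$, so that $\divg F=H-H_0$ in $O$. The field $F$ is radial, so its gradient is bounded by its divergence and $|F|/|x|$. Hence $F$ and $\nabla F$ are $o(1)$ on $\mathcal K$. Define
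\[
\widetilde H=H_0+\divg(\chi_OF),\qquad\widetilde H\tilde v=\chi_OHv.
\]
This pair satisfies the mass equation and the initial condition. It equals $(H,v)$ on $O\setminus\mathcal K$, and it is at rest outside $O$. On $\mathcal K$ we have $\widetilde H=H_0+o(1)$ and $\nabla\widetilde H=\chi_O\nabla H+o(1)$.

Let $\xi$ be the left-hand side of the momentum equation for $(\widetilde H,\tilde v)$. It is smooth, it is supported in $[0,T]\times\mathcal K$, and it vanishes near $t=0$. We subtract $\chi_O$ times the momentum equation for $(H,v)$. The convective terms are $o(1)$ by~\eqref{small}, so
\[
\xi=g\widetilde H^{\gamma-1}\nabla\widetilde H-\chi_O\,gH^{\gamma-1}\nabla H+o(1)=o(1).
\]
For $R$ large, this proves Theorem~\ref{th1}.

For Theorem~\ref{th2} we use the $C^1$ solution of Proposition~\ref{shell}. The control is then continuous. By Lemma~\ref{weak} and Proposition~\ref{shell} (ii), we have $|v|\le\varepsilon c$ if $\delta$ and $1-\bar\alpha$ are small. By~\eqref{small}, the same holds for the cut-off state when $R$ is large.
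\end{proof}

\subsection{The Shallow-Water equations}

For $d=\gamma=2$ we have $\ell=2$, $M_*=\sqrt2$ and $1/\alpha_*=4-2\sqrt2$. The rates~\eqref{rate} become
\[
H(t,x_0)=(T-t)^{-(1-1/\sqrt2)+o(1)},\qquad H(T,x)=|x-x_0|^{-(6-4\sqrt2)+o(1)}.
\]

\begin{corollary}
Assume (G). For all $\beta,\varepsilon>0$, the value of $(\mathcal P)$ is $+\infty$. If $d=\gamma=2$, the same holds when $H(T,x_0)$ is replaced by $\int_\Gamma H(T,x)^p\,\d\Gamma$, where $\Gamma$ is a $C^1$ arc through $x_0$ and $p>\frac32+\sqrt2$.
\end{corollary}

\begin{proof}
Delay the control of Theorem~\ref{th1} by a time $\tau>0$. The new state is smooth on $[0,T]$, its final height is $H(T-\tau,\cdot)$, and its cost is bounded independently of $\tau$. Let $\tau\to0$. For the second statement, use Fatou's lemma and the inequality $(6-4\sqrt2)p>1$.
\end{proof}

\section{Conclusion}\label{s7}

When the control region surrounds the target and the waves have time to arrive, there is no highest wave for the inviscid equations in dimensions 2 and 3. A uniform bound on the force and the absence of shocks do not bound the height. For $C^1$ states, neither does a small Froude number.

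Several questions remain open. We do not treat a control acting on one side of the basin only, as in the computations of~\cite{CKP}, nor their trace functional with $p=2$. Our solutions are special: no stability is claimed, and small perturbations may well form a shock first, as happens for self-similar implosions~\cite{CRS}. Finally, the data of Theorem~\ref{th3} are shells whose radius tends to infinity, so the theorem says nothing about smallness in weighted norms or with a fixed support.

\appendix

\section{Proofs of the auxiliary results}

\subsection{Proof of Lemma~\ref{alg}}\label{appA}

The commutation relation gives $D\pi_1=NG_++\varkappa(\pi_1-G_+)$, which is (i). With $\theta_0=\zeta$, it also gives
\[
N\theta_{j+1}=DN\theta_j+\varkappa(\theta_{j+1}-N\theta_j),\qquad D\pi_{j+1}=ND\pi_j+\varkappa(\pi_{j+1}-D\pi_j).
\]
Statement (ii) holds for $j=0$, with $P_0^0=G_-$ and $P_0^1=0$. Insert $N\theta_j=P_j^0+P_j^1\pi_1$ in the first identity. The only terms that are not affine in $\pi_1$ are $\varkappa P_j^1\pi_1$, which comes from $P_j^1D\pi_1$, and $-\varkappa P_j^1\pi_1$. They cancel. For $j\ge1$ the new variable $\theta_{j+1}$ appears linearly. This proves (ii).

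By (ii), for any smooth function $F(J)$ we have $NF=\pi_2\,\p_{\pi_1}F+F_1(J)$, with $F_1$ smooth. Thus $N$ raises the weight by at most one, and (iii) follows by induction from the second identity.

By (i) and (iii), $D$ raises neither the weight nor the largest index of the $\pi_i$ that occur. By (ii), $N$ raises each of them by at most one. The first derivatives of $U$ have weight $0$, and (iv) follows. The last assertion holds because $U=0$ solves~\eqref{side}.\qed

\subsection{Proof of Proposition~\ref{axis}}\label{appB}

It suffices to work near a point $t_0$ of the axis, since (F1) and (F3) apply afterwards. Take $c_\infty=f(t_0)$. After a dilation of $(t,r)$ and a cutoff, we may assume that $f-c_\infty$ is compactly supported and small in $H^2(\R)$.

\textit{Step 1: existence.} We solve~\eqref{side} for $r\ge r_0>0$, with $u=0$ and $c=f$ at $r=r_0$. The linear part of the source is dissipative, because $-muw+mu\zeta=-2mu^2$. The remainder satisfies
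\[
\big\|u^2/(c\pm u)\big\|_{H^n}\le C_n\big(\|u\|_{L^\infty}\|u\|_{H^n}+\|u\|_{L^\infty}^2\|U\|_{H^n}\big),
\]
where the norms are taken in $t$. The usual commutator estimate and Young's inequality give, for $n\ge2$,
\[
\frac\d{\d r}\|U\|_{H^n}^2+\frac mr\|u\|_{H^n}^2\le C_n\Big(\|U\|_{H^2}+\frac{\|u\|_{H^2}^2}r\Big)\|U\|_{H^n}^2.
\]
For $n=2$ the singular term is absorbed by the left-hand side. So the solution exists up to $r=1$, and $\int\|u\|_{H^2}^2\,\d r/r\le C$. Then $\|U\|_{H^n}\le C_n\|f-c_\infty\|_{H^n}$ for every $n$, uniformly in $r_0$. The mass equation $(r^mHu)_r=-r^mH_t$ shows that $u/r$, and hence $U_r$, is bounded in every $H^n$. We pass to the limit $r_0\to0$ by compactness.

\textit{Step 2: uniqueness and stability.} Since $u=O(r)$, the terms $u^2/(r(c\pm u))$ have bounded Lipschitz constants along solutions. The $L^2$ estimate for the difference of two solutions, which can be localized to characteristic triangles, gives uniqueness and Lipschitz dependence on $f$. Interpolation with the bounds of Step 1 gives continuous dependence in higher norms.

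\textit{Step 3: smoothness in $x$.} Let $\varsigma=r^2$, $\mathsf j=Hu$ and $\mathsf b=(u^2+\ell c^2)/2$. The equations give
\[
\frac{\mathsf j}r=-\int_0^1H_t(t,r\rho)\rho^m\,\d\rho,\qquad\p_\varsigma\mathsf b=-\frac12\p_t\Big(\frac{\mathsf j}{rH}\Big),\qquad\p_\varsigma(\mathsf j^2)=-\frac{\mathsf j}r\Big(H_t+\frac{m\mathsf j}r\Big).
\]
Since $|u|<c$, $H$ is a smooth function of $(\mathsf b,\mathsf j^2)$. Suppose that $H$ and all its time derivatives are $C^n$ in $\varsigma$. Then the same holds for $\mathsf j/r$. So $\mathsf b$, $\mathsf j^2$ and $H$ are $C^{n+1}$ in $\varsigma$, with all their time derivatives. By induction, $H$ and $v=x\,\mathsf j/(rH)$ are smooth in $(t,x)$. Each derivative is bounded by finitely many derivatives of $f-c_\infty$, linearly on bounded sets.

\textit{Step 4: signs.} Since $u=O(r)$, system~\eqref{AB} has the form
\[
\frac{DA}r=\frac{\beta_+}r(B-A)+O(1)A,\qquad\frac{NB}r=\frac{\beta_-}r(A-B)+O(1)B,\qquad\beta_\pm>0.
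\]
On the axis $A=B=-\ell f'$. Let $m_0=\ell\min_{\mathcal I}|f'|$ and $\epsilon>0$, and consider the barrier $m_0e^{-Cr}-\epsilon e^{Cr}$ with $C$ large. Suppose that $\min(A,B)$ touches it at a first radius. There the singular term in the equation for the smaller of $A$ and $B$ is nonnegative, so this function decreases more slowly than the barrier. This is a contradiction. Letting $\epsilon\to0$ completes the proof.\qed

\end{document}
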